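# $L_2$ minimization in geometric reconstruction problems with random noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartley and Schaffalitzky replaced the least-squares ($L_2$) cost of geometric vision by the $L_\infty$ cost in order to avoid local minima. We show that the $L_2$ cost itself can be nearly minimized in polynomial time, provided the errors are random and the measurements outnumber the unknowns by a polylogarithmic factor. The result covers every problem in which the homogeneous image points depend linearly on the unknowns, including structure and motion for perspective cameras with known rotations. With $D$ unknowns and independent Gaussian noise of any common variance, $\tilde O(D/\epsilon^3)$ measurements suffice to come within a factor $1+\epsilon$ of the global minimum, with high probability. No initial estimate is needed, nothing is assumed about the visibility pattern or the conditioning, and the depths may vary over an exponentially large range. The method also tolerates independently occurring outliers, at any fixed rate below one half if their distribution is unknown, and at any fixed rate below one if rate and distribution are known. The algorithms are randomized, and time is counted in real arithmetic operations.

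## 1 The reconstruction problem

Let $\mathtt P_1,\dots,\mathtt P_N$ be known $3\times D$ matrices, where $2\le D\le N$. For a parameter vector $\theta\in\mathbb R^D$, write

$$\mathtt P_i\theta=w_i(\theta)\begin{pmatrix}p_i(\theta)\\1\end{pmatrix}.$$

Here $w_i(\theta)$ is a depth and $p_i(\theta)\in\mathbb R^2$ is an image point. We call $\theta$ *cheiral* if all its depths are positive. We are given noisy measurements $x_i$ of the points $p_i^*=p_i(\theta^*)$ of an unknown cheiral scene $\theta^*$. For Gaussian noise, the maximum likelihood estimate minimizes

$$Q(\theta)=\sum_{i=1}^N|x_i-p_i(\theta)|^2 \tag{1}$$

over cheiral $\theta$.

Triangulation, resection and homography estimation all have this form in homogeneous coordinates. The main example of large dimension is structure and motion with known rotations. There $\theta$ lists the camera centres $\mathbf C_j$ and the points $\mathbf X_k$, and an observation of point $k$ by camera $j$ has $\mathtt P_i\theta=\mathtt R_j(\mathbf X_k-\mathbf C_j)$.

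**$L_\infty$ method.** Hartley and Schaffalitzky [13] showed that the largest residual, unlike (1), has no false minima on the cheiral region. It can be minimized by second-order cone programming [17, 19]. No starting point and no assumption on the scene are needed. However, the fit is decided by the worst measurements. Bounding every residual by the largest shows only that the answer is within a factor $N$ of the minimum of (1), or $O(\log N)$ in the Gaussian setting of this paper.

**Global $L_2$ methods.** Branch and bound [16] finds the minimum of (1), but has no polynomial time bound as $D$ grows. Convexity tests [14] and semidefinite relaxations [1] certify a minimum in favourable cases, such as when the noise is small relative to the conditioning of the scene. General sums of ratios are NP-hard to minimize [9]. So is general structure and motion with missing data, even without noise [20].

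**Outlier methods.** It was suggested in [13] that one might fit repeatedly, each time discarding the measurements with the largest residual. Sim and Hartley [22] proved that each discarded set contains an outlier. It may also contain about $D$ good measurements, so the guarantee is lost when the outlier rate exceeds about $1/D$. Hand, Lee and Voroninski [11] recover structure and motion despite adversarial outliers, under conditions that they verify for Gaussian positions and random visibility graphs.

**Results.** Suppose that the measurements are independent and that $N$ exceeds $D/\epsilon^3$ by a polylogarithmic factor. Under the size condition (2) below, we obtain the following in polynomial time and with high probability.

- For Gaussian noise, a cheiral solution whose cost (1) is at most $1+\epsilon$ times the global minimum (Theorem 6.3).
- For Gaussian noise mixed with clutter of known distribution and known fixed rate, say 99%, a solution that places most image points within a small fraction of the noise level of their true positions (Theorem 6.1).
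- For bounded noise with outliers of unknown distribution and rate at most $\eta$, a solution that fits all but a fraction $4\eta+\epsilon$ of the data within twice the noise bound. Larger tolerances give a useful bound for every fixed $\eta<1/2$ (Theorem 7.1).

In the last two cases the time is also polynomial in the size of the images. We know of no earlier polynomial-time guarantee of these kinds for arbitrary scenes and visibility patterns.

**Conventions.** Image coordinates are measured in units of the noise level. In these units, we assume that a number $b\ge1$ is known such that, for a suitable scaling of $\theta^*$,

$$\|\mathtt P_i\|\le2^b,\qquad \|\theta^*\|\le2^b,\qquad w_i(\theta^*)\ge2\qquad\text{for all }i. \tag{2}$$

Thus $b$ is the dynamic range in bits. It enters the running time polynomially and the number of measurements only through $\log b$. We count real arithmetic operations, comparisons, elementary functions and random draws at unit cost. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

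## 2 Local minima with random noise

One might hope that abundant data with random errors would remove the false minima of (1). They do not.

Take $\theta=(u,1)$, with true value $u=1$. Make $k$ measurements of each of the two image points

$$\Big(\frac{au}{u+1},\,0\Big)\qquad\text{and}\qquad\Big(\frac{au}{u+B},\,0\Big),$$

with standard Gaussian noise. Let $\xi$ be the average first coordinate of the noise in the second group. Put $u=Bv$ and let $B\to\infty$. Uniformly on compact subsets of $v>0$, the cost tends to a constant plus

$$k\Big(\frac{av}{v+1}-\xi\Big)^2 .$$

This has a strict minimum whenever $0<\xi<a$, an event of probability nearly $1/2$ for large $a$. For large $B$, the cost then has a local minimum at which the whole first group is displaced by about $a/2$. Both $a$ and $k$ may be as large as we please. Independent copies of the example give exponentially many local minima.

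The cause is that the ratios of true depth to estimated depth differ enormously between the two groups. The method below must therefore work without any control of these ratios.

## 3 Cutting planes from residuals

We shall search with half-spaces that contain $\theta^*$ and exclude the current estimate. For cheiral $\theta$, define

$$\mathtt M_i=\frac1{w_i(\theta)}\begin{pmatrix}\mathtt I&-p_i(\theta)\\0&1\end{pmatrix}\mathtt P_i .$$

Writing $\Delta_i=p_i^*-p_i(\theta)$ and $e=(0,0,1)^\top$, we have

$$\mathtt M_i\theta=e,\qquad \mathtt M_i\theta^*=\frac{w_i(\theta^*)}{w_i(\theta)}\begin{pmatrix}\Delta_i\\1\end{pmatrix}. \tag{3}$$

If $\|\theta\|\le2^{b+1}$ and $w_i(\theta)\ge1$, then $|p_i(\theta)|\le2^{2b+1}$, so

$$\|\mathtt M_i\|\le2^{3b+2}. \tag{4}$$

**Scores.** Let $\phi_i(p,x)\in\mathbb R^3$ be a function of a predicted point $p$ and a measurement $x$. Its third coordinate $\ell_i(p,x)$ will be called the *loss*. For fixed $p$, let $\bar\phi_i(p)$ and $\bar\ell_i(p)$ be the expectations over $x_i$, and put

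$$m_i(p)=\bar\phi_i(p)\cdot(\Delta,1),\qquad \Delta=p_i^*-p .$$

We call $\phi_i$ a *score with constant* $\kappa\ge1$ if $|\phi_i|\le1$ and

$$m_i(p)\le\min\{0,\ 1-|\Delta|/\kappa\}\qquad\text{for all }p. \tag{5}$$

Condition (5) gives $|(\Delta,1)|\le2\kappa-\kappa m_i(p)$. Consequently

$$m_i(p)+\rho\,|(\Delta,1)|\le2\kappa\rho\qquad\text{whenever }0\le\rho\le1/\kappa. \tag{6}$$

The example to keep in mind, although it is unbounded, is $\phi=(-2r,\ |r|^2-2)$ with $r=x-p$. Its loss is the squared residual less its expected value at the true scene. For standard Gaussian noise it has $m=-|\Delta|^2$.

Consider the linear function $\theta'\mapsto\sum_i\phi_i(p_i(\theta),x_i)\cdot\mathtt M_i\theta'$. By (3), its value at $\theta$ is the total loss. For fixed $\theta$, its expected value at $\theta^*$ is at most zero, whatever the depth ratios may be. So a large loss should yield a separating plane. Cuts of this kind, weighted using the current estimate, have been used to learn half-spaces from noisy labels [3, 4, 7].

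Two difficulties remain. The depth ratios may concentrate the sum on a few unknown measurements. Also, the estimate $\theta$ depends on the noise. The next lemma deals with the first difficulty by means of the standard notion of leverage.

**Leverage.** Consider a $D$-dimensional subspace of a Euclidean space whose coordinates are grouped into blocks. Let $\Pi$ be the orthogonal projection onto it, and let $h_i^2$ be the trace of the $i$-th diagonal block of $\Pi$, so that $\sum_ih_i^2=D$. Write $u_i$ for the $i$-th block of a vector $u$. The *test vectors* of the subspace are the non-zero columns of $\Pi$, scaled to unit length, together with their negatives.

**Lemma 3.1.** *Every $u$ in the subspace satisfies $|u_i|\le h_i\|u\|$ and $\|u\|\le\sum_ih_i|u_i|$. If $d$ is any vector with $q\cdot d\le\tau$ for all test vectors $q$, then $|u\cdot d|\le\tau\sum_ih_i|u_i|$.*

*Proof.* The $i$-th block row of $\Pi$ has Frobenius norm $h_i$, and $u=\Pi u$. This gives the first inequality. Hence $\|u\|^2=\sum|u_i|^2\le\|u\|\sum h_i|u_i|$, which is the second. Column $k$ of $\Pi$ has length $\sqrt{\Pi_{kk}}$, so coordinate $k$ of $\Pi d$ is at most $\tau\sqrt{\Pi_{kk}}$ in absolute value. Block $i$ of $\Pi d$ therefore has length at most $\tau h_i$. Finally, $u\cdot d=u\cdot\Pi d$. ∎

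## 4 Reusing the measurements

The search will take more than $D^2$ steps in the worst case, so we cannot afford fresh data for each. Instead it will work with a model of the data, and look at the measurements only through randomized tests of that model.

This is the multiplicative weights mechanism of Hardt and Rothblum [12], used against overfitting as proposed by Dwork et al. [8]. The idea of charging only positive tests, and only to the data involved in them, is found in [5, 18]. The argument through conditional distributions is in the spirit of [15]. We prove the form that we need, which gives a separate, computable bias for each measurement.

Suppose that the $x_i$ are independent, and that $x_i$ lies in a known set $Y_i$ of at most $Y$ elements. Fix $s\ge3$ and $L\ge\max(1,\log Y)$. For each $i$ keep a distribution $\nu_i$ on $Y_i$, initially uniform, and a counter $c_i$, initially zero. Set

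$$\beta_i=\frac{10}{s^2}+\frac32Lc_i .$$

**Tests.** A test consists of functions $F_i:Y_i\to[-a_i,a_i]$, where $\sum a_i^2\le1$ and $a_i\le1/(sL)$. Its *gap* is

$$G=\sum_i\big(F_i(x_i)-\mathbb E_{\nu_i}F_i\big).$$

The test raises an *alarm* with probability $1/(1+\exp(2L-G/s))$, and is otherwise *silent*. After an alarm, multiply each $\nu_i$ by $\exp(sLF_i)$ and renormalize, and add $a_i^2$ to $c_i$. After a silent test nothing changes.

Each test must be a deterministic function of the earlier outcomes. The $\nu_i$ and $\beta_i$ are then also functions of the outcomes alone.

**Lemma 4.1.** *With probability at least $1-J\exp(-L)$, the following hold throughout the first $J$ tests. Every silent test has $G\le3sL$, there are at most $2N/(s^2L)$ alarms, and $\sum_i\beta_i\le13N/s^2$.*

*Proof.* A test with $G>3sL$ is silent with probability at most $\exp(-L)$. A test with $G<sL$ raises an alarm with probability at most $\exp(-L)$. Suppose that neither happens.

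The quantity $\sum_i\log(1/\nu_i(x_i))$ is non-negative and is initially at most $NL$. By Hoeffding's lemma,

$$\log\mathbb E_{\nu_i}\exp(sLF_i)\le sL\,\mathbb E_{\nu_i}F_i+s^2L^2a_i^2/2 .$$

An alarm therefore lowers this quantity by at least $sLG-s^2L^2/2\ge s^2L^2/2$. This bounds the number of alarms. Each alarm adds at most 1 to $\sum c_i$, which gives the last claim. ∎

**Lemma 4.2.** *Fix $j$, and let $T$ be the list of the first $j$ outcomes. Let the numbers $t_i$ and functions $H_i:Y_i\to[-t_i,t_i]$ be determined by $T$. Let $\bar H_i$ be the mean of $H_i$ under the original distribution of $x_i$. With probability at least $1-(2s^2NY+2)\exp(-L)$,*

$$\Big|\sum_i\big(H_i(x_i)-\bar H_i\big)\Big|\le\sum_i\beta_it_i+\sqrt{2L\sum_it_i^2}\,,$$

*where the $\beta_i$ have their values after these $j$ tests.*

*Proof.* We first show that changing one measurement has little effect on the probability of $T$. Fix the data $x=(x_1,\dots,x_N)$, an index $i$ and a value $\xi\in Y_i$. Let $x'$ be $x$ with $x_i$ replaced by $\xi$.

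For one test, let $\pi$ be the probability of an alarm under $x$, let $I$ be the indicator of an alarm, and put $z=(F_i(\xi)-F_i(x_i))/s$. The test contributes

$$X=Iz-\log(1-\pi+\pi\exp z)$$

to $\log(\Pr[T\mid x']/\Pr[T\mid x])$. Put $\omega=s^2L/8\ge1$. Since $|z|\le2a_i/s$, we have $\omega|z|\le1/4$. The logarithm in $X$ lies between $\pi z$ and $\pi z+\pi z^2$. So for either sign, with $v=\pm\omega z$,

$$\pm\omega X\le(I-\pi)v+\pi v^2 .$$

For $|v|\le1/4$ we have $\exp(v-3v^2)\le1+v-v^2$. This follows from $\log(1+y)\ge y-y^2$ with $y=v-v^2$. Hence, conditionally on $x$ and the earlier outcomes,

$$\mathbb E\exp(\pm\omega X-3Iv^2)\le\exp(-\pi v+\pi v^2)\,\big(1+\pi(v-v^2)\big)\le1 .$$

Multiply over the $j$ tests and apply Markov's inequality. Except with probability $2\exp(-L)$,

$$\Big|\log\frac{\Pr[T\mid x']}{\Pr[T\mid x]}\Big|\le\frac L\omega+3\omega\sum Iz^2\le\frac8{s^2}+\frac32Lc_i=\beta_i-\frac2{s^2}. \tag{7}$$

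Call $(x,T)$ *bad* if (7) fails for some $i$ and $\xi$. This has probability at most $2NY\exp(-L)$.

Next condition on $T$ and on all measurements but $x_i$. By independence, the conditional distribution of $x_i$ is its original distribution reweighted by $\exp f(\xi)$, where $f(\xi)$ is the logarithm in (7). Reweight instead by $\exp(yf)$, for $0\le y\le1$. The derivative in $y$ of the mean of $H_i$ is the covariance of $H_i$ and $f$, which is at most $t_i\max|f|$ in absolute value. So unless $(x,T)$ is bad, the conditional mean of $H_i(x_i)$ is within $(\beta_i-2/s^2)t_i$ of $\bar H_i$. It is always within $2t_i$.

Average this over $x_i,\dots,x_N$. With $B_i=\Pr[\text{bad}\mid T,x_1,\dots,x_{i-1}]$, we obtain

$$\big|\mathbb E[H_i(x_i)\mid T,x_1,\dots,x_{i-1}]-\bar H_i\big|\le(\beta_i-2/s^2+2B_i)\,t_i .$$

The $B_i$ form a non-negative martingale. By Doob's inequality they are all at most $1/s^2$, except with probability $2s^2NY\exp(-L)$.

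Finally, apply the Azuma–Hoeffding inequality conditionally on $T$. Except with probability $2\exp(-L)$, the sum $\sum H_i(x_i)$ is within $\sqrt{2L\sum t_i^2}$ of the sum of these conditional means. ∎

## 5 Minimizing the loss

Put $r_0=2^{-3b-4}/N$. Call a closed convex set $K$ *admissible* if it does not depend on the $x_i$, contains the ball of radius $r_0$ about $\theta^*$, and comes with a polynomial-time procedure that tests membership and separates outside points from it. One may always take $K=\mathbb R^D$.

**Theorem 5.1.** *Assume (2). Let the $x_i$ be independent, each in a known set of at most $Y$ elements. Let the $\phi_i$ be scores with constant $\kappa$, computable in polynomial time, and let $K$ be admissible. Suppose that $0<\epsilon\le1$ and*

$$N\ge C\kappa^3\epsilon^{-3}D\log^2(bYN).$$

*Then in time polynomial in $N$, $b$ and $Y$, and with probability at least $1-1/N$, one can find a cheiral $\theta\in K$ such that*

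$$\sum_i\ell_i(p_i(\theta),x_i)\le\epsilon N\qquad\text{and}\qquad\sum_i\bar\ell_i(p_i(\theta))\le\epsilon N .$$

The losses need not be convex or quasiconvex. We give the algorithm and then the proof.

### 5.1 The algorithm

Set

$$s=17\sqrt{\kappa/\epsilon},\qquad L=\log(3600\,bYN^7),\qquad\delta=\big(5sL\sqrt D\,2^{b+1}\big)^{-1}.$$

The hypothesis on $N$ ensures that $s^2$, $\kappa$ and $L$ are at most $N$. Let $\Omega$ be the set of $\theta\in K$ with $\|\theta\|\le2^{b+1}$ and all $w_i(\theta)\ge1$. By (2), it contains the ball of radius $r_0$ about $\theta^*$.

We use the ellipsoid method [10]. Given an ellipsoid and a half-space bounded by a plane through its centre, this method encloses their intersection in a new ellipsoid, multiplying the volume by at most $\exp(-1/(2D+2))$. Start from the ball of radius $2^{b+1}$ about the origin. If the current centre $\theta$ is outside $\Omega$, cut with a half-space containing $\Omega$. Otherwise proceed as follows, making all choices by a fixed rule.

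1. *Weights.* Set $\lambda_i=0$ if $\kappa\beta_i>1/2$, and $\lambda_i=1$ otherwise. Stack the matrices $\delta\mathtt I_D,\ \lambda_1\mathtt M_1,\dots,\lambda_N\mathtt M_N$ into a matrix $\mathtt Z$. Let $h_0,h_1,\dots,h_N$ be the numbers defined in Section 3 for its column space. While some $i\ge1$ has $5\kappa sLh_i>1/2$, halve $\lambda_i$ and recompute. Then set $\rho_i=5sLh_i+\beta_i$ for $i\ge1$.

2. *Tests.* For each test vector $q$ of the column space of $\mathtt Z$, run the test $F_i(\xi)=q_i\cdot\phi_i(p_i(\theta),\xi)$, with $a_i=|q_i|$. At the first alarm, return to step 1 with the same $\theta$.

3. *Cut.* If all tests were silent, put $\hat\phi_i=\mathbb E_{\nu_i}\phi_i(p_i(\theta),\cdot)$ and
$$g=\sum_i\lambda_i\mathtt M_i^\top(\hat\phi_i-2\kappa\rho_ie).$$
If $g\cdot\theta\le2$, output $\theta$. Otherwise cut with the half-space $\{\theta':g\cdot\theta'\le g\cdot\theta\}$.

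The algorithm gives up if it needs more than $40bN^3$ cuts or more than $J=400bN^4$ tests.

### 5.2 Proof of the theorem

**The weights.** Step 1 is a form of the reweighting in [6]. We have

$$h_i^2=\lambda_i^2\operatorname{tr}\big(\mathtt M_i(\mathtt Z^\top\mathtt Z)^{-1}\mathtt M_i^\top\big)\le3\lambda_i^2\|\mathtt M_i\|^2/\delta^2 .$$

By (4), each weight is halved $O(b+\log N)$ times, so the running time is polynomial.

Halving $\lambda_i$ decreases $\mathtt Z^\top\mathtt Z$. It therefore reduces $h_i$ by a factor of at most 2, and reduces no other $h_k$. So a measurement whose weight has been halved ends with $5\kappa sLh_i>1/4$. At the end of step 1,

$$\lambda_i>0\ \Rightarrow\ \kappa\rho_i\le1,\qquad\qquad\lambda_i<1\ \Rightarrow\ \kappa\rho_i\ge1/4. \tag{8}$$

By Lemma 3.1, $a_i\le h_i\le1/(sL)$ for $i\ge1$, so the tests are legal. The algorithm sees the data only through their outcomes.

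**The good event.** Each time step 2 begins, apply Lemma 4.2 to $H_i=u_i\cdot\phi_i(p_i(\theta),\cdot)$ with $t_i=|u_i|$, once for $u=\mathtt Z\theta$ and once for $u=\mathtt Z\theta^*$. Both are determined by the earlier outcomes, since $\theta^*$ is fixed. At all other times $j<J$, take $H_i=0$. If the algorithm has stopped, pad its run with zero tests. These applications and Lemma 4.1 all succeed, except with probability

$$J(4s^2NY+5)\exp(-L)\le9JN^2Y\exp(-L)=1/N .$$

Assume from now on that they do.

Suppose that step 3 is reached, and let $u$ be either of the two vectors. We omit the argument $p_i(\theta)$. Let $d$ have blocks $d_0=0$ and $d_i=\phi_i(x_i)-\hat\phi_i$. The gap of the test for $q$ is $q\cdot d$, and all tests were silent. So Lemmas 3.1 and 4.1 give

$$\Big|\sum_{i\ge1}u_i\cdot(\phi_i(x_i)-\hat\phi_i)\Big|\le3sL\sum_{i\ge0}h_i|u_i| .$$

Since $\sqrt{2L}\le2sL$, Lemmas 3.1 and 4.2 give

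$$\Big|\sum_{i\ge1}u_i\cdot(\phi_i(x_i)-\bar\phi_i)\Big|\le\sum_{i\ge1}\beta_i|u_i|+2sL\sum_{i\ge0}h_i|u_i| .$$

The choice of $\delta$ makes $5sLh_0|u_0|\le1$. Thus each of $\sum u_i\cdot\phi_i(x_i)$ and $\sum u_i\cdot\bar\phi_i$ differs from $\sum u_i\cdot\hat\phi_i$ by at most

$$1+\sum_{i\ge1}\rho_i|u_i|. \tag{9}$$

**The true scene is never cut off.** Take $u=\mathtt Z\theta^*$ in (9). By (3), and then (6) and (8),

$$g\cdot\theta^*\le1+\sum_i\lambda_i\frac{w_i(\theta^*)}{w_i(\theta)}\Big(m_i+\rho_i|(\Delta_i,1)|-2\kappa\rho_i\Big)\le1 .$$

Every term of the sum is non-positive, so the sizes of the depth ratios do not matter.

By (4) and (8), $\|g\|\le3N2^{3b+2}\le1/r_0$. Hence $g\cdot\theta'\le2$ on the ball of radius $r_0$ about $\theta^*$, and this ball survives every cut. Comparing volumes, the number of cuts is at most

$$2D(D+1)\log(2^{4b+5}N)<40bN^3 .$$

There are fewer than $N$ alarms, and step 2 makes at most $8N$ tests each time. So neither limit is reached, and the algorithm outputs some $\theta\in\Omega$.

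**The output has small loss.** At the output, $g\cdot\theta\le2$ implies $\sum\lambda_ie\cdot\hat\phi_i\le2+2\kappa\sum\rho_i$. Take $u=\mathtt Z\theta$ in (9), so that $u_i=\lambda_ie$. This gives

$$\sum_i\lambda_i\ell_i(x_i)\le3+(2\kappa+1)\sum_i\rho_i .$$

By (8), $(1-\lambda_i)\ell_i(x_i)\le4\kappa\rho_i$. Also $\sum_{i\ge1}h_i\le\sqrt{DN}$ by Cauchy–Schwarz. Hence

$$\sum_i\ell_i(x_i)\le3+7\kappa\sum_i\rho_i\le3+35\kappa sL\sqrt{DN}+91\kappa N/s^2 .$$

The last term is at most $\epsilon N/3$ by the choice of $s$. So is each of the others, by the hypothesis on $N$. The same argument applies to $\bar\ell_i$. ∎

## 6 Least-squares reconstruction

We first construct a bounded score for Gaussian noise. It costs little more to allow for clutter at the same time.

**Theorem 6.1.** *Assume (2), and suppose that each $p_i^*$ lies in a known square of side $W\ge1$. Let the $x_i$ be independent. With known probability $\alpha>0$, let $x_i$ be $p_i^*$ plus standard Gaussian noise, and otherwise let it be drawn from a known distribution, such as the uniform distribution on the image. Let $K$ be admissible. Suppose that $0<\epsilon\le1$ and*

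$$N\ge C\alpha^{-6}\epsilon^{-3}D\log^2(bWN).$$

*Then in time polynomial in $N$, $b$ and $W$, and with probability at least $1-1/N$, one can find a cheiral $\theta\in K$ with*

$$\sum_i\min\big(|p_i(\theta)-p_i^*|^2,\ 1\big)\le\epsilon N .$$

Here a distribution is "known" if we can evaluate the probability of a rectangle, possibly unbounded.

*Proof.* For a residual $r\in\mathbb R^2$, put

$$\psi(r)=\big(-\operatorname{sign}r_1,\ -\operatorname{sign}r_2,\ \tfrac12-\exp(-|r|^2/2)\big),$$

so that $|\psi|\le3/2$. Let $r=\Delta+n$ with $n$ standard Gaussian, and write $\mu=\min(|\Delta|^2,|\Delta|)$.

The third coordinate of $\psi(r)$ has mean $\frac12(1-\exp(-|\Delta|^2/4))$. This is at least $\frac1{10}\min(|\Delta|^2,1)$, and at most $\min(|\Delta|^2/8,\,1/2)\le\mu/4$.

For a scalar $y$, concavity gives

$$y\,\mathbb E\operatorname{sign}(y+n_1)=|y|\Pr[\,|n_1|<|y|\,]\ge\tfrac23\min(y^2,|y|).$$

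For the larger coordinate of $\Delta$, this is at least $\mu/3$. Therefore

$$\mathbb E\psi(r)\cdot(\Delta,1)\le-\mu/12. \tag{10}$$

Now enlarge the $i$-th square by $\sqrt{2\log N}$ on each side, and cover it with a grid $Y_i$ of spacing $1/N$. Round $x_i$ to the nearest point of $Y_i$. A Gaussian measurement moves by at most $1/N$, except with probability $1/N$. So each sign changes with probability at most $2/N$, and the mean of the third coordinate changes by at most $2/N$. In all, $\mathbb E\psi$ changes by at most $6/N$ in length. Since $|(\Delta,1)|\le2+\mu$ and $N\ge144$, the left side of (10) is at most $12/N-\mu/24$ after rounding.

Let $\chi_i(p)$ be the mean of $\psi(\xi-p)$ when $\xi$ is a rounded clutter point. This is a finite sum that we can compute. Define

$$\phi_i(p,x)=\tfrac14\Big(\psi(x-p)-(1-\alpha)\chi_i(p)-\frac{12\alpha}N\,e\Big).$$

Then $|\phi_i|\le1$. The clutter cancels in expectation, leaving $m_i\le-\alpha\mu/96$. As $\mu\ge|\Delta|-1$, condition (5) holds with $\kappa=96/\alpha$. Moreover,

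$$\bar\ell_i(p)\ge\frac\alpha4\Big(\frac{\min(|\Delta|^2,1)}{10}-\frac{14}N\Big).$$

Apply Theorem 5.1 with $\alpha\epsilon/80$ in place of $\epsilon$. It gives $\sum\min(|\Delta_i|^2,1)\le\epsilon N/2+140\le\epsilon N$. ∎

**The global minimum.** To compare a solution with the minimum of (1), we must know that no scene fits the data much better than the true one. Let $\Delta(\theta)\in\mathbb R^{2N}$ be the vector with blocks $p_i^*-p_i(\theta)$.

**Lemma 6.2.** *Let $n$ be a standard Gaussian vector in $\mathbb R^{2N}$, and put $A=C\sqrt{D\log N}$. With probability $1-O(1/N)$, we have $N\le\|n\|^2\le3N$, and $|n\cdot\Delta(\theta)|\le A\|\Delta(\theta)\|$ for all cheiral $\theta$.*

*Proof.* The first claim follows from Chebyshev's inequality. For the second we use Warren's theorem [23], in the form given in [2]: if $M\ge k$, then $M$ real polynomials of degree at most $d$ in $k$ variables take at most $(CdM/k)^k$ patterns of signs in $\{-,0,+\}$.

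Divide $\mathbb R^{2N}$ into half-open cubes of side $1/N$. Put $y=\|\Delta(\theta)\|$, which we may assume is positive. The cube containing $\Delta(\theta)/y$ is determined by the signs of

$$w_i(\theta)\big(\Delta_{ik}(\theta)-jy/N\big),\qquad i\le N,\quad k=1,2,\quad|j|\le N .$$

These are $O(N^2)$ polynomials of degree at most 2 in $(\theta,y)$. So the vectors $\Delta(\theta)/y$ meet at most $N^{O(D)}$ cubes.

Choose one such unit vector in each of these cubes. By the Gaussian tail bound and a union bound, all their inner products with $n$ are $O(\sqrt{D\log N})$, except with probability $1/N$. Moving within a cube changes an inner product by at most $\|n\|\sqrt{2N}/N\le\sqrt6$. ∎

This brings us to the main result.

**Theorem 6.3.** *Assume (2), and let $x_i=p_i^*+n_i$, where the $n_i$ are independent standard Gaussian vectors. Suppose that $0<\epsilon\le1$ and*

$$N\ge C\epsilon^{-3}D\log^5(bN).$$

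*Then in time polynomial in $N$ and $b$, and with probability $1-O(1/N)$, one can find a cheiral $\hat\theta$ such that*

$$Q(\hat\theta)\le(1+\epsilon)\inf_{\theta\ \mathrm{cheiral}}Q(\theta)\qquad\text{and}\qquad\frac1N\sum_i|p_i(\hat\theta)-p_i^*|^2\le\epsilon .$$

*Proof.* Theorem 6.1 allows a few very large errors. We exclude them with an $L_\infty$ constraint, made independent of the data by the familiar device of splitting Gaussian noise (see [21]).

Draw new standard Gaussian vectors $n_i'$, and set $x_i'=x_i+n_i'$ and $x_i''=x_i-n_i'$. These $2N$ vectors are independent, and $x_i'$ and $x_i''$ both have mean $p_i^*$ and covariance $2\mathtt I$. Put $R=\sqrt{8\log N}$. With probability at least $1-1/N$, we have $|x_i'-p_i^*|\le R$ for all $i$. Condition on any such values of the $x_i'$.

Let $K$ be defined by the inequalities

$$|w_i(\theta)p_i(\theta)-w_i(\theta)x_i'|\le(R+1)\,w_i(\theta),\qquad i=1,\dots,N.$$

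The product $w_ip_i$ is linear in $\theta$, so these are the usual second-order cones of the $L_\infty$ method. If $\|\theta-\theta^*\|\le r_0$, then (4), for the matrices $\mathtt M_i$ formed at $\theta^*$, gives $|\mathtt M_i\theta-e|\le1/4$. Hence $w_i(\theta)>0$ and $|p_i(\theta)-p_i^*|\le1/3$. Thus $K$ is admissible for the data $x_i''$.

Divide the image coordinates by $\sqrt2$, which preserves (2). Apply Theorem 6.1 to the $x_i''$, with $\alpha=1$, with squares of side $O(R)$ about the $x_i'$, and with accuracy $\epsilon'=\epsilon/(8(2R+1)^2)$. Our hypothesis on $N$ allows this. In the original units, the output satisfies $|\Delta_i|\le2R+1$ for all $i$, and so

$$\|\Delta(\hat\theta)\|^2\le(2R+1)^2\sum_i\min(|\Delta_i|^2/2,\ 1)\le\epsilon N/8 .$$

This proves the second claim.

For the first, note that $Q(\theta)=\|n+\Delta(\theta)\|^2$. By Lemma 6.2, every cheiral $\theta$ satisfies

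$$\|n\|^2-A^2\le Q(\theta)\le\|n\|^2+A^2+2\|\Delta(\theta)\|^2 .$$

The hypothesis on $N$ gives $A^2\le\epsilon N/8$. So the infimum of $Q$ is at least $7N/8$, and $Q(\hat\theta)$ exceeds it by at most $\epsilon N/2$. ∎

**Unknown noise level.** Suppose that the standard deviation is known only to lie between $1$ and $2^b$, in units for which (2) holds. Run the algorithm for each trial value $(1+N^{-2})^j$ in this range, and keep the answer of least cost. For the nearest trial value, the Kullback–Leibler divergence between the assumed and actual distributions of the data is $O(N^{-3})$. By Pinsker's inequality, the bound on $Q(\hat\theta)$ still holds with probability $1-O(1/N)$.

## 7 Outlier removal

We now take the setting natural to $L_\infty$ fitting. A good measurement lies within a known distance of the true point, and we use this distance as the unit. The distributions of the good measurements and of the outliers are otherwise unknown, and may differ from one measurement to another. For instance, the outliers may all be images of a second scene.

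**Theorem 7.1.** *Fix $0\le\eta<1/2$ and $\Gamma>1$, and assume (2). Let the $x_i$ be independent, each in a known set of at most $Y$ pixel positions, with $\Pr[\,|x_i-p_i^*|>1\,]\le\eta$. Suppose that $0<\epsilon\le1$ and*

$$N\ge C_{\eta,\Gamma}\,\epsilon^{-3}D\log^2(bYN),$$

*where $C_{\eta,\Gamma}$ depends only on $\eta$ and $\Gamma$. Then in time polynomial in $N$, $b$ and $Y$, and with probability at least $1-1/N$, one can find a cheiral $\theta$ for which the fraction of residuals exceeding $\Gamma$ is at most*

$$\min\Big\{\frac{2\eta\Gamma}{\Gamma-1},\ \ \eta+\frac2{(1-2\eta)\Gamma}\Big\}+\epsilon .$$

*Proof.* The distribution of $x_i$ is a mixture of a *good* distribution on the unit disc about $p_i^*$, with weight $1-\eta$, and some other distribution, with weight $\eta$. Put $r=x-p$ and $\hat r=r/|r|$, with $\hat r=0$ if $r=0$. For a good measurement $|r-\Delta|\le1$, and so $\hat r\cdot\Delta\ge|r|-1$. Let $S$ be the indicator of $|r|>\Gamma$, and put $z=\max(0,|\Delta|-\Gamma-1)$.

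For the first bound, take

$$\phi=\big(-S\hat r,\ (\Gamma-1)S-2\eta\Gamma\big).$$

Then $\phi\cdot(\Delta,1)+2\eta\Gamma=S(\Gamma-1-\hat r\cdot\Delta)$. For a good measurement this is at most $-S(|r|-\Gamma)\le-z$. For any measurement it is at most $2\Gamma+z$. Hence $m\le-(1-2\eta)z$.

For the second bound, put $a=(1-2\eta)\Gamma/2$ and take

$$\phi=\big(-\hat r,\ aS-\eta a-1\big).$$

Let $y$ be the mean of $|r|$ under the good distribution, so that $y\ge|\Delta|-1$ and $y\ge z$. Since $aS\le(1-2\eta)|r|/2$,

$$m\le(1-\eta)\Big(1-y+\frac{1-2\eta}2\,y\Big)+\eta(y+1+a)-\eta a-1\le-\frac{1-2\eta}2\,z .$$

Both functions have length at most $3\Gamma$. After division by $3\Gamma$, both satisfy $m\le-z/\kappa$ with $\kappa=6\Gamma/(1-2\eta)$. Since $\kappa\ge\Gamma+1$, both are scores.

Apply Theorem 5.1 to whichever gives the smaller bound, with accuracy $\epsilon\min(\Gamma-1,a)/(3\Gamma)$. Its bound on the total observed loss is then the required bound on the number of residuals exceeding $\Gamma$. ∎

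With $\Gamma=2$, discarding a fraction $4\eta+\epsilon$ of the data leaves an $L_\infty$ error of at most 2. The factor 4 takes the place of the factor of about $D$ in [22]. Every good measurement that is kept has its predicted point within $\Gamma+1$ of the true one.

## 8 Pros and cons of the method

The method keeps the chief merit of $L_\infty$ fitting, which is that the geometry of the scene does not affect the guarantee. The cameras may be collinear, the baselines short, and some points nearly at infinity. The scene need not even be determined by its images. For that reason, the guarantees concern image points. How well they fix positions in space depends on the conditioning of the problem.

The redundancy $N/D$ is needed only on average, so some points may be seen in just two views. Up to logarithms, the dependence on $D$ in the accuracy bound of Theorem 6.3 is the best possible. Linear regression with $D-1$ coefficients is the special case of constant depth, and there a total squared error of order $D$ is unavoidable. We do not claim that the factor $\epsilon^{-3}$ is optimal.

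There are also real limitations. The theorems say nothing when most points are seen in only a few views. Independence is essential to the proofs, so outliers chosen after inspection of the other measurements are not covered. We have treated perspective images, and not the angular errors used for omnidirectional cameras in [13]. The conclusions hold with high probability, whereas the $L_\infty$ optimum is certain for all data. Finally, the constants are very large and the ellipsoid method is slow. The algorithm has not been implemented, and we have not analysed it in finite precision.

## 9 Conclusions

The $L_\infty$ cost was introduced because the $L_2$ cost could not be minimized reliably. The false minima of the $L_2$ cost persist even with abundant data and Gaussian noise. Nevertheless, once the measurements outnumber the unknowns by a polylogarithmic factor, they do not prevent us from coming arbitrarily close to the global minimum in polynomial time. The reason is the same linear structure that gives the $L_\infty$ cost its single minimum: a poor fit yields a half-space containing the true scene. The same structure allows a constant fraction of random outliers to be removed in any dimension.

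It remains open whether constant redundancy is enough, and whether the cuts of Section 3 can be made into a practical solver.

## References

[1] C. Aholt, S. Agarwal, and R. Thomas. A QCQP approach to triangulation. In *ECCV*, 2012.

[2] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*. Elsevier, 1995.

[3] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

[4] E. Cohen. Learning noisy perceptrons by a perceptron in polynomial time. In *FOCS*, 1997.

[5] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044, 2023.

[6] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[7] I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In *NeurIPS*, 2024.

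[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[9] R. W. Freund and F. Jarre. Solving the sum-of-ratios problem by an interior-point method. *Journal of Global Optimization*, 19(1):83–102, 2001.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] P. Hand, C. Lee, and V. Voroninski. Exact simultaneous recovery of locations and structure from known orientations and corrupted point correspondences. arXiv:1509.05064, 2015.

[12] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[13] R. Hartley and F. Schaffalitzky. $L_\infty$ minimization in geometric reconstruction problems. In *CVPR*, 2004.

[14] R. Hartley and Y. Seo. Verifying global minima for $L_2$ minimization problems. In *CVPR*, 2008.

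[15] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. In *ITCS*, 2020.

[16] F. Kahl, S. Agarwal, M. Chandraker, D. Kriegman, and S. Belongie. Practical global optimization for multiview geometry. *International Journal of Computer Vision*, 79(3), 2008.

[17] F. Kahl and R. Hartley. Multiple-view geometry under the $L_\infty$-norm. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 30(9), 2008.

[18] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

[19] Q. Ke and T. Kanade. Quasiconvex optimization for robust geometric reconstruction. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 29(10), 2007.

[20] D. Nistér, F. Kahl, and H. Stewénius. Structure from motion with missing data is NP-hard. In *ICCV*, 2007.

[21] D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110(3), 2023.

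[22] K. Sim and R. Hartley. Removing outliers using the $L_\infty$ norm. In *CVPR*, 2006.

[23] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.
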